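# Detecting External Input to High Dimensional Hawkes Networks Without Learning the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event rate of a node in a Hawkes network may vary because its background intensity varies, or because the rates of its parents do. We determine how well these causes can be separated from one trajectory of length $T$ on $p$ nodes, when the network is unknown and may be dense. We assume a known link that is bounded, smooth and strictly increasing. The transfer functions are signed and contractive, with bounded support and norm-bounded total variations. Let $K$ be the sum of the squared oscillations of all backgrounds, and let $\ell=\log(pT)\le c_0T$. A polynomial time procedure estimates every background of Hölder smoothness $d\ge1$, up to an additive constant, with uniform error of order
$$(\ell/T)^{d/(2d+1)}+(K\ell/T)^{1/2}.$$
It gives a finite sample test of constancy that requires no sparsity, irrepresentable or minimal signal condition. For $T^2\le p\le\exp(T^{1/5})$ and $1\le K\le T/\ell$, this is the minimax separation rate, even for one prespecified node. For such $p$, the total interaction weight entering a node cannot be estimated consistently. For a node with $s$ parents, $K$ can be replaced by $\min(K,s^2)$ in the error bound.

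## 1 Introduction

When the firing rate of a neuron changes during a task, the neuron may be receiving a changing input from outside the recorded population. It may also be following other recorded neurons. The same ambiguity arises for trading activity and for posts in a social network. In a multivariate Hawkes process, the first explanation is a time-varying background intensity and the second is transmission along edges. Cai, Zhang and Guan (2024), henceforth CZG, developed a high dimensional nonlinear model containing both effects. They proposed a test of whether a background is constant, and rejected constancy for 38 of 73 cortical neurons.

Their work leaves two basic questions open. *First*, the test is calibrated on the event that the edges have been selected correctly. This requires sparsity, an irrepresentable condition and a lower bound on edge strengths, and CZG close by asking for inference without the last two. The difficulty is real, since many edges that are individually invisible can together carry a large change in rate. *Second*, it is not known how small a change in a background can be detected, or which feature of the unknown network sets that limit.

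Related work has addressed other targets. Wang, Kolar and Shojaie (2025) test edges in sparse stationary linear networks. Fuchs-Kreiss, Mammen and Polonik (2025) estimate a parametric background component shared by the nodes of a sparse network. Deschatre, Gruet and Lotz (2025) test time invariance of the kernel in fixed dimension. Mossel and Sridhar (2026) and Linkerhägner et al. (2026) study the observation time needed to recover a sparse graph. We know of no earlier test of a background that is valid for dense high dimensional networks, and of no lower bound for this problem.

We answer both questions for bounded, smooth, strictly increasing links, under Assumptions 1 and 2 below. The price of an unknown network is governed by its total *drive* $K$, the sum of the squared oscillations of the backgrounds. If only $k$ nodes receive time-varying input, then $K=\mathcal O(k)$, however many nodes inherit the variation. With $\ell=\log(pT)\le c_0T$, our results are as follows.

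1. (Non-asymptotic error bound.) All $d$-smooth backgrounds, $d\ge 1$, are estimated simultaneously, up to additive constants, at the rate $(\ell/T)^{d/(2d+1)}+\min(\sqrt K,s)(\ell/T)^{1/2}$. Here $s$ is the in-degree of the node. The estimator knows neither $K$ nor $s$.
2. (Test for background intensity.) The resulting test has familywise error at most $1/(pT)$, whatever the in-degrees and however rough the other backgrounds are.
3. (Lower bounds.) For $T^2\le p\le\exp(T^{1/5})$, $1\le K\le T/\ell$ and unrestricted in-degree, both terms of the rate are necessary for testing a single node. Thus testing one node is as hard as testing all $p$. The factor $s$ is also necessary for very sparse nodes when the drive is large.

The estimator draws on ideas from outside point processes. Balancing weights under norm constraints appear in Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021); see also Bradic et al. (2019). Predictable weights are used to debias sparse time series regressions by Deshpande, Javanmard and Mehrabi (2019). We choose such weights by approachability (Blackwell, 1956), with an update related to those of Cesa-Bianchi, Mansour and Stoltz (2007) and Catoni (2012). Our preliminary fit is a version of the algorithm of Klivans and Meka (2017). The transition between $s^2$ and $K$ has a Gaussian counterpart in Collier, Comminges and Tsybakov (2017) and Cai and Guo (2017). The main new ingredients are a dimension-free anti-concentration inequality for Hawkes processes, and a construction that relays a signal to a node through parents that cannot be found.

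Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Supplementary Materials.

## 2 Model

### 2.1 Notation

Let $p,T\ge3$ be integers and $[p]=\{1,\dots,p\}$. Put
$$\ell=\log(pT),\qquad r=(\ell/T)^{1/2},\qquad r_d=(\ell/T)^{d/(2d+1)}.$$
For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. For a function, $\operatorname{osc}(f)=\sup f-\inf f$. For a vector of functions $f=(f_k)$, write $\|f\|_1=\sum_k\int|f_k|$ and $\|f\|_2^2=\sum_k\int f_k^2$. Unless stated otherwise, constants depend only on the quantities $h,\bar\nu,M,\rho,d,L$ introduced below. The constants $c$ and $C$ may change from line to line.

### 2.2 The multivariate Hawkes process model

We use the model of CZG, with the length of the memory as the unit of time. The process $N=(N_j)_{j\in[p]}$ starts empty, is observed on $[0,T]$, and has intensities
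$$\lambda_j(t)=h\{\psi_j(t)\},\qquad \psi_j(t)=\nu_j(t)+\sum_{k=1}^p\int_{(0,t)}\omega_{jk}(t-u)\,dN_k(u).\tag{1}$$

**Assumption 1.** The link $h:\mathbb R\to(0,\lambda_{\max}]$ is known and twice continuously differentiable, with $0<h'\le1$ and $h''$ bounded. The backgrounds $\nu_j:[0,T]\to[0,\bar\nu]$ are deterministic and measurable.

The logistic link is an example.

**Assumption 2.** Each $\omega_{jk}$ vanishes outside $(0,1]$. On that interval, $\omega_{jk}(u)=\theta_{jk}([u,1])$ for a signed measure $\theta_{jk}$ on $(0,1]$ with total variation $V_{jk}$. With $\Omega_{jk}=\int|\omega_{jk}|$,
$$\max(\|\Omega\|_2,\|\Omega\|_\infty)\le\rho<1,\qquad \max(\|V\|_2,\|V\|_\infty)\le M.$$

CZG also assume bounded intensities, bounded support and the two conditions on $\Omega$. The condition on $V$ takes the place of their smoothness and sparsity conditions on the transfer functions. It holds whenever $V_{jk}\le M\Omega_{jk}$, and it allows all $p^2$ edges to be present, with either sign.

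Fix $d\ge1$ and $L>0$, and let $l=\lceil d\rceil-1$. We call $\nu_j$ *smooth* if $f(x)=\nu_j(Tx)$ satisfies $|f^{(i)}|\le L$ for $1\le i\le l$ and $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{d-l}$ on $[0,1]$. Constant backgrounds are smooth, and smooth backgrounds are $(L/T)$-Lipschitz. Finally, define
$$K=\sum_{k=1}^p\operatorname{osc}(\nu_k)^2,\qquad s_j=|\{k:\omega_{jk}\ne0\}|,\qquad a_{jk}=\int\omega_{jk},$$
and write $a_j=(a_{jk})_{k\in[p]}$. Our target is $\Delta_j(t)=\nu_j(t)-\nu_j(0)$. The level $\nu_j(0)$ cannot be estimated in general, by Theorem 2(iii).

## 3 Estimation

A slow change in $\psi_j$ is approximately the change in $\nu_j$ plus $\Gamma^\top a_j$, where $\Gamma$ lists the changes in the $p$ mean rates. The vector $\Gamma$ can be estimated from counts, and its Euclidean norm is $\mathcal O(\sqrt K)$. It therefore suffices to estimate one linear functional of the network.

### 3.1 Sequential balancing

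Let $X(t)=(X_\alpha(t))_\alpha$ list the features
$$N_k([t-u,t)),\quad k\in[p],\ u\in\{1/T,2/T,\dots,1\},\qquad\qquad 1\{t>\tau\},\quad \tau\in\{0,\dots,T-1\},$$
together with their negatives. There are at most $4pT$ features.

A *run* for node $j$ has three inputs:

- an interval $J=(i_0,i_0+n]\subset(2,T]$ with integer endpoints, divided into cells $I_i=(i,i+1]$;
- a function $g$ on $J$ that is constant on each cell, with $|g|\le1$;
- a vector $\Gamma\in\mathbb R^p$ with $\|\Gamma\|_2\le1$.

Set $\gamma_\alpha=\pm u\Gamma_k$ for the feature $\pm N_k([t-u,t))$, and $\gamma_\alpha=0$ for the other features. Put $B=\bar\nu+L+M$, $\eta=(\ell/n)^{1/2}$ and $F(x)=1+x+x^2$.

The run maintains two probability vectors $\pi_i,\pi_i'$ on the features, which are uniform for the first three cells. For $t\in I_i$, define a fitted index and a weight by
$$\hat\psi(t)=B\,\pi_i'^\top X(t),\qquad w(t)=-W\operatorname{sign}\{\pi_i^\top X(t)\}\,1\{(\pi_i+\pi_i')^\top|X(t)|\le A\}.$$
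Here $|X|$ is taken entrywise, and the constants $A,W$ are fixed in the proofs. At the end of the cell, compute
$$z_{i\alpha}=\int_{I_i}(w-g)X_\alpha\,dt-\gamma_\alpha,\qquad z'_{i\alpha}=\int_{I_i}X_\alpha\{dN_j-h(\hat\psi)\,dt\},$$
and update
$$\pi_{i+3,\alpha}\propto\pi_{i\alpha}F(\eta z_{i\alpha}),\qquad \pi'_{i+3,\alpha}\propto\pi'_{i\alpha}F(\eta z'_{i\alpha}).$$
Thus $\pi_i$ and $\pi_i'$ are known two time units before they are used. The output is
$$S_j(J,g,\Gamma)=\frac1n\int_Jw(t)\left[\hat\psi(t)\,dt+\frac{dN_j(t)-h\{\hat\psi(t)\}\,dt}{h'\{\hat\psi(t)\}}\right].\tag{2}$$
For general $g$ and $\Gamma$, divide both by $\max(\sup|g|,\|\Gamma\|_2)$ before the run and multiply the output by the same number. The output is zero if this number is zero.

### 3.2 Estimation of the backgrounds

Let $n=\lceil\ell/r_d^2\rceil$. For each integer $t\in[0,T]$, proceed as follows. The constants $C_1,C_2$ are fixed in the proofs.

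*Step 1: the total change.* Choose an interval $J_t\subset(2,T]$ of $n$ cells within distance 2 of $t$. Let $g_t$ be the cellwise constant function on $J_t$ of least $L^2$ norm such that $n^{-1}\int g_tq=q(t)$ for all polynomials $q$ of degree less than $d$. Compute $S_j(J_t,g_t,0)$.

*Step 2: the changes in rate.* Put $G_t=(g_t-g_0)/n$, with both functions extended by zero. Let $\hat y_k=\int G_t\,dN_k$ and
$$\Gamma^t_k=\operatorname{sign}(\hat y_k)(|\hat y_k|-C_2r_d)_+.$$

*Step 3: the inherited change.* Let $H_t$ consist of $\lfloor T/10\rfloor$ cells, starting at $\lceil3T/4\rceil$ if $t\le T/2$ and at $\lceil T/10\rceil$ otherwise. Put $\hat a_{jk}=S_j(H_0,0,e_k)$, where $e_k$ is the $k$th unit vector. Let $\hat b_j(t)$ be the point of the interval
$$S_j(H_t,0,\Gamma^t)\pm4C_1\|\Gamma^t\|_2\,r\tag{3}$$
nearest to $\sum_k\Gamma_k^t\hat a_{jk}1\{|\hat a_{jk}|>4C_1r\}$.

The final estimates are
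$$\hat\Delta_j(t)=S_j(J_t,g_t,0)-S_j(J_0,g_0,0)-\hat b_j(t),\qquad \hat K=\max_t\|\Gamma^t\|_2^2,$$
with $\hat\Delta_j(t)=\hat\Delta_j(\lfloor t\rfloor)$ between integers. All integrands are piecewise constant. The number of operations is therefore polynomial in $p$, $T$ and the number of events.

## 4 Theoretical Properties

Assumptions 1 and 2 are in force throughout. Following Brémaud and Massoulié (1996), we construct $N_k$ by keeping the points below the graph of $\lambda_k$ in a unit rate Poisson process on $(0,T]\times[0,\lambda_{\max}]$. These $p$ Poisson processes are independent and generate the filtration $\mathcal F_t$. Write $E_t=E(\cdot\mid\mathcal F_t)$. Keeping all the points gives a Poisson process $\bar N_k$ of rate $\lambda_{\max}$ that contains $N_k$. We use none of the theorems of CZG.

### 4.1 Concentration and anti-concentration inequalities

**Proposition 1.** *Let $Z=z_0+\sum_k\int f_k\,dN_k$, where the number $z_0$ and the bounded functions $f_k$ are deterministic.*

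*(i) With $f_\infty=\sum_k\sup|f_k|$, for every $x>0$,*
$$P\left[|Z-EZ|>C\{(f_\infty\|f\|_1x)^{1/2}+f_\infty x\}\right]\le2e^{-x}.$$

*(ii) Suppose that $f$ is supported in $[t-1,t)$, and that $\tau\ge0$ satisfies $2<t-\tau\le3$. Then, for every history up to $\tau$ and every $\Gamma$ with $\|\Gamma\|_2\le1$,*
$$\Big|\sum_k\Gamma_k\int f_k\Big|\le C\,E_\tau|Z|.$$

*(iii) There is a constant $A$ such that, in the setting of (ii),*
$$E_\tau|Z|\le2E_\tau(|Z|\,1\{Q\le A\})$$
*whenever $Q=2+\sum_kq_kN_k([t-1,t))$ with $q_k\ge0$ and $\sum_kq_k\le2$.*

Parts (ii) and (iii) replace eigenvalue assumptions on the design, in the spirit of the small-ball method of Mendelson (2015). Because they concern first absolute moments, they allow the weight $w$ to be bounded.

### 4.2 Non-asymptotic error bound

**Proposition 2.** *Suppose that $\nu_j$ is smooth, and let $J=(i_0,i_0+n]$ with any $n\ge\ell$. For fixed $g,\Gamma$ and every history up to $i_0-2$, with conditional probability at least $1-(pT)^{-5}$,*
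$$\Big|S_j(J,g,\Gamma)-\frac1n\int_Jg\psi_j\,dt-\Gamma^\top a_j\Big|\le C_1\max(\sup|g|,\|\Gamma\|_2)\Big(\frac\ell n\Big)^{1/2}.$$

**Theorem 1.** *There are constants $c_0,C_3>0$ such that the following holds when $\ell\le c_0T$. With probability at least $1-1/(pT)$, we have $\hat K\le C_3K$ and, for all nodes $j$ with a smooth background,*
$$\sup_{0\le t\le T}|\hat\Delta_j(t)-\Delta_j(t)|\le C_3\left\{r_d+\min(\hat K^{1/2},s_j)\,r\right\}.\tag{4}$$

The first term is the usual uniform nonparametric rate, with $\log(pT)$ in place of $\log T$. The second term is no larger in order as long as $K\le(T/\ell)^{1/(2d+1)}$. Since $\hat K$ is observed, the bands $\hat\Delta_j\pm C_3(r_d+\hat K^{1/2}r)$ have simultaneous coverage without knowledge of the drive. The bound for node $j$ places no smoothness requirement on any other background.

### 4.3 Test of background intensity

Let $H_{0j}$ state that $\nu_j$ is constant. We reject it when $\sup_t|\hat\Delta_j(t)|>C_3(r_d+\hat K^{1/2}r)$.

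**Corollary 1.** *Suppose that $\ell\le c_0T$. With probability at least $1-1/(pT)$, no true $H_{0j}$ is rejected, and $H_{0j}$ is rejected for every smooth $\nu_j$ with*
$$\operatorname{osc}(\nu_j)\ge C(r_d+\sqrt K\,r).$$
*If a bound $s_j\le s$ is known, the same holds with $\min(\hat K^{1/2},s)$ in the test and $\min(\sqrt K,s)$ in the separation.*

This follows from (4), because $\Delta_j=0$ under $H_{0j}$ and $\sup|\Delta_j|\ge\operatorname{osc}(\nu_j)/2$ in general.

### 4.4 Lower bounds

Fix $h$ and the positive constants $\bar\nu,M,\rho,d,L$. For positive integers $K,s$, let $\mathcal P(K,s)$ be the class of models with drive at most $K$, with $\nu_1$ smooth, and with $s_1\le s$. The minimax risk of testing node 1 is
$$R(\varepsilon;K,s)=\inf_\phi\Big\{\sup_{\nu_1\text{ constant}}E\phi+\sup_{\operatorname{osc}(\nu_1)\ge\varepsilon}E(1-\phi)\Big\}.$$
Both suprema are over $\mathcal P(K,s)$, and the test $\phi$ may use all $p$ processes.

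**Theorem 2.** *For $\delta\in(0,1)$ and $a>0$ there is $c>0$, depending also on $\delta$ and $a$, such that the following holds for all large $T$ and all $T^2\le p\le\exp(T^{1/5})$.*

*(i) For every $K\ge1$, we have $R\big(c\{r_d+\min(\sqrt K\,r,1)\};K,p\big)\ge1-\delta$.*

*(ii) If $s^2p^a\le K<p$ and $s\ell\le\sqrt T$, then $R(csr;K,s)\ge1-\delta$.*

*(iii) Every estimator of $\nu_1(0)$, and every estimator of $\sum_ka_{1k}$, has error at least $c$ with probability at least $(1-\delta)/2$ in some model whose backgrounds are all constant.*

In this range of $p$, Corollary 1 and part (i) identify $r_d+\sqrt K\,r$ as the minimax separation rate over $\mathcal P(K,p)$ for $1\le K\le T/\ell$. A vanishing change can be detected uniformly over this class if and only if $K\log p=o(T)$.

Only one hypothesis is tested in Theorem 2, so the factor $\log p$ does not come from multiple testing. It comes from the many places where the parents of the node could be. The proof with $K=1$ uses a fixed smooth profile of amplitude of order $r$. Hence no test that is valid over all dense networks, including a decorrelated score test, can be uniformly powerful at the scale $T^{-1/2}$.

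In terms of function values, Proposition 1 of CZG guarantees power beyond the order $s(\log p/T)^{1/2}$, under their selection conditions. Part (ii) shows that this order is unavoidable without those conditions when the drive is large. Corollary 1 shows that the factor $s$ can be improved when $K\ll s^2$.

## 5 Discussion

Time-varying external input can be located in a network even when the total weight entering a node cannot be estimated. What limits the accuracy is the total drive of the network.

Several restrictions remain. The link must be known and strictly increasing, so the rectifier used for estimation by CZG is not covered. Some restriction of this kind is needed, since a node held below a rectifier's threshold is silent whatever its background. The tuning constants depend on the bounds in the assumptions, and we have neither optimized them nor studied them numerically. The lower bounds are proved only in the stated range of $p$, and they do not give the exact rate for every pair $(K,s)$. Separation in mean square is a different problem that we do not treat.

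## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing. *J. R. Stat. Soc. B* 80, 597–623.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* 24, 1563–1588.

Cai, B., Zhang, J. and Guan, Y. (2024). Latent network structure learning from high-dimensional multivariate point processes. *J. Amer. Statist. Assoc.* 119, 95–108. Statement numbers refer to arXiv:2004.03569.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.* 45, 615–646.

Catoni, O. (2012). Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1148–1185.

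Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66, 321–352.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 923–958.

Deschatre, T., Gruet, P. and Lotz, A. (2025). A non-local estimator for locally stationary Hawkes processes. arXiv:2506.02631.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

Fuchs-Kreiss, A., Mammen, E. and Polonik, W. (2025). Common drivers in sparsely interacting Hawkes processes. arXiv:2504.03916.

Hillairet, C., Huang, L., Khabou, M. and Réveillac, A. (2022). The Malliavin–Stein method for Hawkes functionals. *ALEA* 19, 1293–1328.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49, 3206–3227.

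Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *Proc. FOCS*, 343–354.

Last, G. and Penrose, M. D. (2011). Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* 121, 1588–1606.

Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmanić, I. (2026). On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62, article 21.

Mossel, E. and Sridhar, A. (2026). Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23, 1779–1801.

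Wang, X., Kolar, M. and Shojaie, A. (2025). Statistical inference for networks of high-dimensional point processes. *J. Amer. Statist. Assoc.* 120, 1014–1024.

---

# Supplementary Materials

## A Proofs

### A1 Technical lemmas

The four lemmas below are proved in Sections A6–A9. We also use two published facts.

- *Clark–Ocone formula* (Last and Penrose, 2011). Let $Z$ be a square integrable function of a marked Poisson process. Then $Z-EZ$ is the compensated Poisson integral of $E(D_{u,x}Z\mid\mathcal F_{u-})$, where $D_{u,x}Z$ is the change in $Z$ caused by adding a point with time $u$ and mark $x$.
- *Bernstein's inequality* (van de Geer, 1995). Consider a martingale started at zero, with jumps bounded by $b$ and predictable quadratic variation at most $v$. Its terminal value exceeds $C(\sqrt{vx}+bx)$ in absolute value with probability at most $2e^{-x}$.

**Lemma S1.** *(i) Let $N'$ solve (1) with the same Poisson points as $N$, but start empty at time $\tau$. Then $E|\lambda_k(t)-\lambda'_k(t)|\le\lambda_{\max}\rho^{\lfloor t-\tau\rfloor}$ for $t\ge\tau$.*

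*(ii) There are numbers $m_k,\epsilon_k\in[0,\lambda_{\max}]$ with $\|\epsilon\|_2\le\sqrt K/(1-\rho)$ such that, for all $k$ and $t$,*
$$|E\lambda_k(t)-m_k|\le\epsilon_k+\lambda_{\max}\rho^{\lfloor t\rfloor}.$$

**Lemma S2.** *Let $\Psi=\sum_{i\ge1}|\omega|^{*i}$ be the sum of the matrix convolution powers of $(|\omega_{jk}|)$. For $Z$ as in Proposition 1, there are predictable processes $\varphi_k$ such that*
$$Z=EZ+\sum_k\int\varphi_k(u)\{dN_k(u)-\lambda_k(u)\,du\},$$
$$|\varphi_k(u)-f_k(u)|\le\sum_l\int_u^T\Psi_{lk}(v-u)|f_l(v)|\,dv.$$
*The same holds given any history up to a time $\tau$, with $E_\tau Z$ in place of $EZ$ and the stochastic integral starting at $\tau$.*

**Lemma S3.** *Let $(\mathcal G_i)$ be a filtration and let $z_i\in\mathbb R^P$ be $\mathcal G_{i+1}$-measurable for $1\le i\le n$. Suppose that $E(z_{i\alpha}^2\mid\mathcal G_i)\le v$, and put $\bar z_i=E(z_i\mid\mathcal G_i)$. Let $\pi_1$ be uniform and $\pi_{i+1,\alpha}\propto\pi_{i\alpha}F(\eta z_{i\alpha})$. With probability at least $1-(P+1)e^{-x}$,*
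$$\max_\alpha\sum_i(\bar z_{i\alpha}-\pi_i^\top\bar z_i)\le\frac{\log P+2x}{\eta}+2n\eta v.$$

The last lemma concerns node 1 and a pool of $m$ other nodes. Put $x_0=\bar\nu/2$. Let $\mu_0,\mu_1:[0,T]\to(0,\lambda_{\max}]$ be deterministic, with $\mu_0\ge h(x_0)$. Write
$$Y_k(t)=N_k([t-\tfrac12,t)),\qquad y(t)=\int_{(t-1/2)_+}^t\mu_1,\qquad \mathcal E=\int_0^T(\mu_1-\mu_0)^2.$$
Fix an integer $1\le s\le m/2$ and a weight $0<\beta\le1$. For a subset $S$ of the pool with $|S|\le s$, define a law $Q_S$ as follows. The pool consists of independent Poisson processes, with intensity $\mu_1$ in $S$ and $\mu_0$ outside $S$. Given the pool, node 1 is Poisson with intensity
$$h\Big\{x_0+\beta\sum_{k\in S}Y_k(t)+(s-|S|)\beta y(t)\Big\}.$$
Let $Q_i$ be the average of $Q_S$ over all $S$ of size $i$.

**Lemma S4.** *The total variation distance satisfies*
$$\operatorname{TV}(Q_0,Q_s)\le Cs\left[m^{-1/2}\exp\{C(\mathcal E+T\beta^2)\}+\sqrt T\beta^2\right].$$

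### A2 Proof of Proposition 1

*Part (i).* The matrix $\int\Psi=\sum_{i\ge1}\Omega^i$ has row sums at most $\rho/(1-\rho)$. Lemma S2 therefore gives $|\varphi_k|\le f_\infty/(1-\rho)$ and $\|\varphi\|_1\le\|f\|_1/(1-\rho)$. The martingale in that lemma has jumps at most $Cf_\infty$ and predictable quadratic variation at most $Cf_\infty\|f\|_1$. Bernstein's inequality gives the claim.

*Part (ii).* For bounded functions on $[p]\times(\tau,t)$, define
$$\|f\|_*=\inf\{\|f^{(1)}\|_1+\|f^{(2)}\|_2:\ f=f^{(1)}+f^{(2)}\}.$$
This norm is monotone in $|f|$. The function $(k,u)\mapsto\Gamma_k1\{u\ge t-1\}$ has supremum norm and $L^2$ norm at most one, so $|\sum_k\Gamma_k\int f_k|\le\|f\|_*$. It suffices to prove
$$\|f\|_*\le CE_\tau|Z|.\tag{S1}$$

**Step 1.** We show that the effect of an event on later events cannot cancel most of $f$. Since $|\omega_{jk}|\le V_{jk}$, we have $\Psi(x)\le\Theta:=Ve^{3V}$ entrywise for $x\le3$. Both $\|\Theta\|_2$ and $\|\Theta\|_\infty$ are at most $Me^{3M}$. Define
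$$(\mathcal Kf)_k(u)=\sum_l\Theta_{lk}\int_u^tf_l(v)\,dv.$$
Lemma S2 gives $|\varphi-f|\le\mathcal K|f|$.

Weight all functions by $e^{b(u-t)}$, where $b=4Me^{3M}$. By Young's inequality, $\mathcal K$ has norm at most $Me^{3M}/b=1/4$ on weighted $L^1$ and on weighted $L^2$. The same bound holds for the weighted version of $\|\cdot\|_*$.

Let $\mathcal S=\{(k,u):\mathcal K|f|\le|f|/2\}$. Outside $\mathcal S$ we have $|f|\le2\mathcal K|f|$, so the weighted norm of $f1_{\mathcal S^c}$ is at most half that of $f$. The weights lie in $[e^{-3b},1]$. Consequently,
$$\|f\|_*\le C\|f1_{\mathcal S}\|_*,\qquad\text{and}\qquad|\varphi|\ge|f|/2\ \text{ on }\mathcal S.\tag{S2}$$

**Step 2.** For $u\ge t-1$, the index $\psi_k(u)$ involves only events after $\tau$. Thus $E_\tau|\psi_k(u)-\nu_k(u)|\le\lambda_{\max}$, and Markov's inequality gives
$$E_\tau\lambda_k(u)\ge\lambda_*:=h(-2\lambda_{\max})/2.$$
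By homogeneity, (S1) follows if we show that $E_\tau|Z|\le\lambda_*/(2\lambda_{\max})$ implies $\|f\|_*\le C$. Assume this bound and put $Z_u=E_uZ$. Then $P(|Z_{u-}|>1\mid\mathcal F_\tau)\le\lambda_*/(2\lambda_{\max})$. Hence, for $u\ge t-1$,
$$E_\tau[\lambda_k(u)1\{|Z_{u-}|\le1\}]\ge\lambda_*/2.$$

Let $\Phi(z)=\sqrt{1+z^2}-1$, so that $0\le\Phi(z)\le|z|$. The remainder $D(z,y)=\Phi(z+y)-\Phi(z)-\Phi'(z)y$ is nonnegative. It is at least $c\min(y^2,|y|)$ when $|z|\le1$. The change of variables formula for $Z_u$ gives
$$1\ge E_\tau\Phi(Z)\ge\sum_k\int_\tau^tE_\tau\big[\lambda_k(u)D\{Z_{u-},\varphi_k(u)\}\big]\,du\ge c\int_{\mathcal S}\min(f^2,|f|).$$
Splitting $f1_{\mathcal S}$ according to whether $|f|>1$ gives $\|f1_{\mathcal S}\|_*\le C$. Now (S2) proves (S1).

*Part (iii).* Take any decomposition $f=f^{(1)}+f^{(2)}$ and let $Z^{(i)}=\sum_k\int f_k^{(i)}dN_k$. Domination by the Poisson processes $\bar N_k$ gives
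$$E_\tau Q\le C,\qquad E_\tau\{|Z^{(1)}|(1+Q)\}\le C\|f^{(1)}\|_1.$$
Lemma S2 gives
$$\operatorname{Var}(Z^{(2)}\mid\mathcal F_\tau)\le\lambda_{\max}\big\||f^{(2)}|+\mathcal K|f^{(2)}|\big\|_2^2\le C\|f^{(2)}\|_2^2.$$
Write $Z=E_\tau Z+\sum_{i=1}^2(Z^{(i)}-E_\tau Z^{(i)})$. Use $1\{Q>A\}\le Q/A$ for the first two terms and the Cauchy–Schwarz inequality for the last. Taking the infimum over decompositions, we obtain, for $A\ge1$,
$$E_\tau(|Z|1\{Q>A\})\le CA^{-1/2}(E_\tau|Z|+\|f\|_*).$$
By (S1), this is at most $E_\tau|Z|/2$ when $A$ is a large constant. ∎

### A3 Proof of Proposition 2

We may assume $|g|\le1$ and $\|\Gamma\|_2\le1$. Write $\bar z_i=E_{i-2}z_i$ and $\bar z_i'=E_{i-2}z_i'$. The vectors $\pi_i,\pi_i'$ are $\mathcal F_{i-2}$-measurable.

Every coordinate of $z_i$ and $z_i'$ is bounded by a quadratic polynomial in at most two of the counts $\bar N_k((i-1,i+1])$. Its conditional second moment is therefore bounded. Apply Lemma S3 to both updates and to each residue class of $i$ modulo 3, with $x$ a large multiple of $\ell$. With probability at least $1-(pT)^{-5}/2$,
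$$\max_\alpha\sum_i(\bar z_{i\alpha}-\pi_i^\top\bar z_i)\le C\sqrt{n\ell},\qquad \max_\alpha\sum_i(\bar z'_{i\alpha}-\pi_i'^\top\bar z_i')\le C\sqrt{n\ell}.\tag{S3}$$

**Step 1: approximation.** Replace $\nu_j$ on each cell $I_i$ by $\nu_j(i)$. The result is a combination of the features $1\{t>\tau\}$ with total absolute weight at most $\bar\nu+L$. Also,
$$\psi_j(t)-\nu_j(t)=\sum_k\int N_k([t-u,t))\,\theta_{jk}(du),\qquad a_{jk}=\int u\,\theta_{jk}(du).$$
Round $u$ up to a multiple of $1/T$ in these integrals. We obtain a deterministic probability vector $\pi^*$ such that, for $t\in I_i$,
$$E_{i-2}|\psi_j(t)-B\pi^{*\top}X(t)|\le C/T,\qquad|B\pi^{*\top}\gamma-\Gamma^\top a_j|\le C/T.\tag{S4}$$
Any unused mass in $\pi^*$ is divided equally between a feature and its negative.

**Step 2: balance.** Fix $t\in I_i$. Given $\mathcal F_{i-2}$, the variable $Z=\pi_i^\top X(t)$ has the form in Proposition 1(ii), with $\sum_k\Gamma_k\int f_k=\pi_i^\top\gamma$. Moreover, $(\pi_i+\pi_i')^\top|X(t)|$ is bounded by a variable $Q$ as in part (iii). With $A$ from that part,
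$$E_{i-2}[\{w(t)-g(t)\}Z]-\pi_i^\top\gamma\le(-W/2+1+C)E_{i-2}|Z|.$$
Choose $W=2(1+C)$. Integrating over $I_i$ gives $\pi_i^\top\bar z_i\le0$. The features are closed under negation, so (S3) implies $\max_\alpha|\sum_i\bar z_{i\alpha}|\le C\sqrt{n\ell}$. Averaging over $\pi^*$ and using (S4),
$$\Big|\sum_iE_{i-2}\int_{I_i}(w-g)\psi_j\,dt-n\Gamma^\top a_j\Big|\le C\sqrt{n\ell}.\tag{S5}$$

**Step 3: linearization.** We have $\bar z_i'=E_{i-2}\int_{I_i}X\{h(\psi_j)-h(\hat\psi)\}\,dt$. Averaging the second inequality in (S3) over $\pi^*$ and using (S4),
$$\sum_iE_{i-2}\int_{I_i}(\psi_j-\hat\psi)\{h(\psi_j)-h(\hat\psi)\}\,dt\le C\sqrt{n\ell}.\tag{S6}$$
Wherever $w\ne0$, we have $|\hat\psi|\le BA$. For $|x|\le BA$ and all real $y$,
$$\Big|x+\frac{h(y)-h(x)}{h'(x)}-y\Big|\le C\min(|y-x|^2,|y-x|)\le C(y-x)\{h(y)-h(x)\}.\tag{S7}$$
These inequalities use the upper bounds on $h'$ and $|h''|$, and the positive minimum of $h'$ on $[-BA-1,BA+1]$.

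Let $\xi_i$ be the part of the integral in (2) over $I_i$, minus $\int_{I_i}g\psi_j\,dt$. Since $w$ and $\hat\psi$ are predictable, (S5)–(S7) give
$$\Big|\sum_iE_{i-2}\xi_i-n\Gamma^\top a_j\Big|\le C\sqrt{n\ell}.$$

**Step 4: noise.** With $\bar Y_k=\bar N_k((i-1,i+1])$, we have $|\xi_i|\le C(1+\bar Y_j+\sum_kV_{jk}\bar Y_k)$. Jensen's inequality and $\sum_kV_{jk}\le M$ give $E_{i-2}e^{|\xi_i|}\le C$. Hence
$$E_{i-2}\exp\{u(\xi_i-E_{i-2}\xi_i)\}\le e^{Cu^2}\qquad\text{for }|u|\le1/2.$$
Apply Markov's inequality with $u=\pm\eta/2$ in each residue class. This gives $|\sum_i(\xi_i-E_{i-2}\xi_i)|\le C\sqrt{n\ell}$ with probability at least $1-(pT)^{-5}/2$. Dividing by $n$ completes the proof. ∎

### A4 Proof of Theorem 1

Take $c_0$ small enough that $T$ and $n$ are large and $\ell\le n\le T/100$. Both $(\ell/n)^{1/2}$ and $(n/T)^d$ are of order $r_d$. We intersect fewer than $(pT)^4$ events below, each with probability at least $1-(pT)^{-5}$. Fix an integer $t$, and write $G=G_t$ and $\Gamma=\Gamma^t$. Statements involving $j$ concern nodes with a smooth background.

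**Step 1: the total change.** The values of $g_t$ are the cell averages of a polynomial of degree less than $d$. This polynomial represents evaluation at $t$ in the inner product $n^{-1}\sum_i(\int_{I_i}q)(\int_{I_i}\tilde q)$. After $J_t$ is rescaled to $[0,1]$, this inner product converges, as $n\to\infty$, to that of $L^2[0,1]$ on a space of fixed dimension. The representing polynomial therefore has bounded coefficients. Hence $g_t$ is bounded and has bounded total variation.

It follows that $\int G=0$ and $\int|G|\le C$, and that both $\sup|G|$ and the total variation of $G$ are at most $C/n$. Taylor's theorem gives $|\int G\nu_j-\Delta_j(t)|\le Cr_d$.

Put $y_k=\int G(u)E\lambda_k(u)\,du$. We have
$$\int G(\psi_j-\nu_j)=\sum_k\int f_k\,dN_k,\qquad f_k(u)=\int G(u+v)\omega_{jk}(v)\,dv.$$
Here $f_\infty\le C/n$ and $\|f\|_1\le C$. By Proposition 1(i), this variable is within $Cr_d$ of its mean. Its mean is within $C/n$ of $\sum_ka_{jk}y_k$, because $\int|G(u+v)-G(u)|\,du\le C/n$ for $0\le v\le1$. Proposition 2 now gives
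$$\Big|S_j(J_t,g_t,0)-S_j(J_0,g_0,0)-\Delta_j(t)-\sum_ka_{jk}y_k\Big|\le Cr_d.\tag{S8}$$

**Step 2: the changes in rate.** Since $\int G=0$, Lemma S1(ii) gives $|y_k|\le C\epsilon_k+C/n$. Proposition 1(i) gives $|\hat y_k-y_k|\le Cr_d$ for all $k$. For a large enough constant $C_2$,
$$|\Gamma_k|\le C\epsilon_k,\qquad|\Gamma_k-y_k|\le Cr_d.$$
Thus $\|\Gamma\|_2^2\le CK$ and $\max_k|\Gamma_k|\le C$. Since $\sum_k|a_{jk}|\le1$, we may replace $\sum_ka_{jk}y_k$ by $\Gamma^\top a_j$ in (S8).

**Step 3: the inherited change.** We show that the interval (3) contains $\Gamma^\top a_j$. Note that $H_t$ has at least $T/16$ cells. If $t\le T/2$, then $\Gamma$ is determined at least two time units before $H_t$ begins, and Proposition 2 applies directly.

Suppose that $t>T/2$. Then $J_0$ ends at least two units before $H_t$ begins, $H_t$ ends before $T/4$, and $J_t\subset(T/3,T]$. Let $N'$ start empty at $T/4$. By Lemma S1(i), the processes $N$ and $N'$ differ on $J_t$ with probability at most
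$$pT\lambda_{\max}\rho^{\lfloor T/12\rfloor}\le(pT)^{-5},$$
provided that $c_0$ is small. Define $\Gamma'$ like $\Gamma$, but using $N'$ on $J_t$. It depends only on the history up to the end of $J_0$ and on the Poisson points after $T/4$. The latter are independent of $\mathcal F_{T/4}$. Conditioning on them as well, we can apply Proposition 2 to $\Gamma'$. On the coupling event, $\Gamma'=\Gamma$.

Since (3) contains both $\hat b_j(t)$ and $\Gamma^\top a_j$,
$$|\hat b_j(t)-\Gamma^\top a_j|\le8C_1\hat K^{1/2}r.$$
Proposition 2 also gives $|\hat a_{jk}-a_{jk}|\le4C_1r$ for all $k$. The thresholded estimate of $a_{jk}$ is then zero when $\omega_{jk}=0$, and has error at most $8C_1r$ otherwise. So the thresholded sum defining $\hat b_j(t)$ is within $Cs_jr$ of $\Gamma^\top a_j$. Projection onto an interval containing $\Gamma^\top a_j$ cannot increase this error.

These bounds and (S8) prove (4) at integer times. Between integers, $\Delta_j$ changes by at most $L/T$. ∎

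### A5 Proof of Theorem 2

In each construction below, $Q_s$ is a mixture of Hawkes models in which $\nu_1\equiv x_0$. In each of these models, node 1 has $s$ parents, called relays, with transfer function $\beta1_{(0,1/2]}$. We compare $Q_0$ with a Hawkes model $P_1$ in the alternative. The sum of the two errors of any test is at least $1-\operatorname{TV}(Q_s,P_1)$.

Let $\sigma>0$ be a small constant. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, supported in $[0,1]$, with maximum one. Write $(\mathcal Af)(t)=\int_{t-1/2}^tf$, where $f$ is given by its defining formula at negative times too. We use Pinsker's inequality, and the bound $\int(\tilde\lambda-\lambda)^2/\lambda$ on the Kullback–Leibler divergence of a Poisson law with intensity $\tilde\lambda$ from one with intensity $\lambda$. Under $Q_0$, the intensity of node 1 is at least $h(x_0)$.

In Steps 1 and 2 we take $s=\lceil\sqrt T\rceil$, $\beta=\sigma/s$, $\mu_0\equiv h(x_0)$ and a pool of size $m\ge p/2$. Then $sm^{-1/2}\le Cp^{-1/4}$ and $\ell\le\frac32\log p$. For small $\sigma$, Lemma S4 gives
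$$\operatorname{TV}(Q_0,Q_s)\le C\sigma^2+o(1)\qquad\text{whenever }\mathcal E\le\sigma\ell.\tag{S9}$$

**Step 1: the term $r_d$.** Let $n=\lceil\ell/r_d^2\rceil$ and
$$\mu_1(t)=h(x_0)+\sigma r_d\,\chi\{(t-T/2)/n\}.$$
Then $\mathcal E\le2\sigma^2\ell$. The relays have background $h^{-1}(\mu_1)$ and no parents. Their total drive is at most $Csr_d^2\le C\sqrt T(\ell/T)^{2/3}=o(1)$. The matrix norms in Assumption 2 are at most $\sigma$. Thus the null models belong to $\mathcal P(1,p)$.

Let $P_1$ have no edges, with background $\nu_1=x_0+\sigma\mathcal A\mu_1$ at node 1 and $x_0$ elsewhere. Since $r_d(T/n)^d\le1$, this background is smooth for small $\sigma$. Its oscillation is at least $c\sigma^2r_d$. The laws $P_1$ and $Q_0$ differ only in the intensity of node 1 on $[0,1/2]$, and there by at most $C\sigma$. Hence $\operatorname{TV}(Q_s,P_1)\le C\sigma+o(1)$.

**Step 2: the term $\sqrt K\,r$.** The classes increase with $K$, so we may assume $K\le T/\ell$. Set aside $K$ nodes as sources. They have no parents and have intensity
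$$\mu(t)=h(x_0)+\sigma\chi(t/T).\tag{S10}$$
Their total drive is at most $C\sigma^2K$. Define
$$\kappa=\frac{\sigma r}{\sqrt K},\qquad\zeta(t)=\kappa\sum_{l\text{ source}}\{Y_l(t)-\mathcal A\mu(t)\},\qquad\mu_1(t)=h\{x_0+\zeta(t)\}.$$
A relay is now a Hawkes node with transfer function $\kappa1_{(0,1/2]}$ from each source, and with background $x_0-\kappa K\mathcal A\mu$.

We check that the null models are admissible. We have $\kappa K\le\sigma$, so the backgrounds lie in $[0,\bar\nu]$ and $\|V\|_\infty\le\sigma$. Also, $\|V\|_2\le\kappa\sqrt{sK}+\sigma\le2\sigma$, because $sr^2=o(1)$. The same bounds hold for $\Omega\le V$. The relays add at most $s(\sigma\kappa K)^2\le\sigma^4K$ to the drive. So the null models belong to $\mathcal P(K,p)$ for small $\sigma$.

For $t\ge1/2$, the variable $\zeta(t)/\kappa$ is a centered Poisson variable with variance of order $K$. Hence
$$E\zeta(t)^2\le C\sigma^2r^2,\qquad E\zeta(t)^4\le C\sigma^4r^4.$$
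For $t<1/2$ we have $E\zeta(t)^2\le C\sigma^2$. It follows that $E\mathcal E\le C\sigma^2\ell$, so $\mathcal E\le\sigma\ell$ with probability at least $1-C\sigma$. Given the sources, $\mu_1$ is deterministic. Applying (S9) conditionally gives $\operatorname{TV}(Q_0,Q_s)\le C\sigma+o(1)$ for the joint laws that include the sources.

Under $Q_0$, node 1 has index $x_0+\sigma y(t)$. Define $P_1$ by replacing this index with its linearization
$$x_0+\tfrac12\sigma h(x_0)+\sigma h'(x_0)\mathcal A\zeta(t).$$
This is a Hawkes model. Each source acts directly on node 1 through $\sigma h'(x_0)\kappa\,1_{(0,1/2]}*1_{(0,1/2]}$, which is supported in $(0,1]$ and has total variation at most $\sigma\kappa$. The background is
$$\nu_1=x_0+\tfrac12\sigma h(x_0)-\sigma h'(x_0)\kappa K\,\mathcal A^2\mu.$$
For small $\sigma$, this model belongs to $\mathcal P(K,p)$, and $\operatorname{osc}(\nu_1)\ge c\sigma^3\sqrt K\,r$.

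For $t\ge1$, the two indices differ by at most $C\sigma\mathcal A(\zeta^2)(t)$. For $t<1$, their difference has second moment at most $C\sigma^2$. The divergence of $P_1$ from $Q_0$ is therefore at most $C\sigma^2(1+Tr^4)\le C\sigma^2$. Again $\operatorname{TV}(Q_s,P_1)\le C\sigma+o(1)$.

Choose $\sigma$ so that $C\sigma<\delta/2$. Using whichever of Steps 1 and 2 gives the larger oscillation proves (i).

**Step 3: sparse nodes.** Take a pool of $m=K$ nodes, with $\mu_0=\mu_1=\mu$ as in (S10). Use the given $s$, and put $\beta=\sigma r$. All remaining nodes are isolated, with constant backgrounds. We have $s\beta\le\sigma$, so the null models belong to $\mathcal P(K,s)$. For $\sigma$ small in terms of $a$, Lemma S4 gives
$$\operatorname{TV}(Q_0,Q_s)\le Cp^{-a/2}e^{C\sigma^2\ell}+C\sigma^2s\ell/\sqrt T\le C\sigma^2+o(1).$$
Let $P_1$ have the same pool and no edges, with $\nu_1=x_0+s\beta\mathcal A\mu$. This background is smooth and has oscillation at least $c\sigma^2sr$. As in Step 1, $\operatorname{TV}(Q_0,P_1)\le C\sigma$. This proves (ii).

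**Step 4: the level and the total weight.** Repeat Step 1 with $\chi=0$, so that all backgrounds are constant. Every component of $Q_s$ has $\nu_1=x_0$ and $\sum_ka_{1k}=\sigma/2$. The model $P_1$ has $\nu_1=x_0+\sigma h(x_0)/2$ and $\sum_ka_{1k}=0$. Their total variation distance is at most $\delta$, which proves (iii). ∎

### A6 Proof of Lemma S1

Consider two processes thinned from the same Poisson points. The points at which their $k$th components differ have intensity equal to the absolute difference of their $k$th intensities.

For (i), let $D_i$ be the supremum of $E|\lambda_k(t)-\lambda_k'(t)|$ over $k$ and $t\ge\tau+i$. Then $D_0\le\lambda_{\max}$. The Lipschitz property of $h$ and the support of $\omega$ give $D_{i+1}\le\|\Omega\|_\infty D_i$.

For (ii), let $N^\circ$ have the constant backgrounds $\nu_k(0)$, and put $\epsilon_k=\sup_tE|\lambda_k(t)-\lambda_k^\circ(t)|$. Then $\epsilon_k\le\operatorname{osc}(\nu_k)+(\Omega\epsilon)_k$, so $\|\epsilon\|_2\le\sqrt K+\rho\|\epsilon\|_2$. Put $m_k=E\lambda_k^\circ(T)$. If $N^\circ$ is restarted at $T-t$, its mean intensity at $T$ is $E\lambda^\circ_k(t)$. Part (i) therefore gives $|E\lambda_k^\circ(t)-m_k|\le\lambda_{\max}\rho^{\lfloor t\rfloor}$. ∎

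### A7 Proof of Lemma S2

We compute the effect of one additional Poisson point, as Hillairet et al. (2022) do for linear Hawkes processes. A point at node $k$ and time $u$ has no effect if its mark exceeds $\lambda_k(u)$. Otherwise it inserts an event, and the resulting process $N^+$ does not depend on the mark. The Clark–Ocone formula gives the representation with
$$\varphi_k(u)=f_k(u)+E\Big\{\sum_l\int_{(u,T]}f_l\,(dN_l^+-dN_l)\ \Big|\ \mathcal F_{u-}\Big\}.$$
For $v>u$, put $D_l(v)=E\{|\lambda_l^+(v)-\lambda_l(v)|\mid\mathcal F_{u-}\}$. Then
$$D_l(v)\le|\omega_{lk}(v-u)|+\sum_i\int_u^v|\omega_{li}(v-x)|D_i(x)\,dx.$$
Since $D$ is bounded and $\|\Omega\|_\infty<1$, iteration gives $D_l(v)\le\Psi_{lk}(v-u)$. This proves the bound on $\varphi$. Given a history up to $\tau$, the same argument applies to the Poisson points after $\tau$. ∎

### A8 Proof of Lemma S3

We have $F>0$ and $F(x)F(-x)=1+x^2+x^4\ge1$. Put $\Lambda_\alpha=\prod_iF(\eta z_{i\alpha})$. The update gives
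$$P^{-1}\sum_\alpha\Lambda_\alpha=\prod_i\sum_\alpha\pi_{i\alpha}F(\eta z_{i\alpha}).$$
By successive conditioning, each of the $P+1$ variables
$$P^{-1}\sum_\alpha\Lambda_\alpha\exp\Big(-\eta\sum_i\pi_i^\top\bar z_i-n\eta^2v\Big),\qquad\Lambda_\alpha^{-1}\exp\Big(\eta\sum_i\bar z_{i\alpha}-n\eta^2v\Big)$$
has expectation at most one. With probability at least $1-(P+1)e^{-x}$, none exceeds $e^x$. On this event, for every $\alpha$,
$$\eta\sum_i\bar z_{i\alpha}-n\eta^2v-x\le\log\Lambda_\alpha\le\log P+x+\eta\sum_i\pi_i^\top\bar z_i+n\eta^2v.$$
Rearranging proves the lemma. ∎

### A9 Proof of Lemma S4

We may assume $T\beta^4\le1$, since otherwise the bound is trivial. We introduce the relays one at a time and use the second moment method (Ingster and Suslina, 2003) at each step. By the triangle inequality and convexity, it suffices to compare $Q_S$, for $|S|<s$, with the average of $Q_{S\cup\{k\}}$ over the pool nodes $k\notin S$.

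Condition on the processes in $S$, which have the same law under all these measures. Under $Q_S$, node 1 is then independent of the rest of the pool. It is Poisson with a deterministic intensity $\lambda=h(\psi)\ge h(x_0)$. Adding $k$ to $S$ changes this intensity by
$$D_k=h\{\psi+\beta(Y_k-y)\}-h(\psi).$$
Let $L_k$ be the likelihood ratio of $Q_{S\cup\{k\}}$ with respect to $Q_S$. Integrating out node 1 with the Poisson likelihood formula gives
$$E(L_kL_l)=E^{(1)}\exp\Big(\int\frac{D_kD_l}\lambda\Big)\qquad(k\ne l),$$
$$E(L_k^2)=\exp\Big\{\int\frac{(\mu_1-\mu_0)^2}{\mu_0}\Big\}\,E^{(2)}\exp\Big(\int\frac{D_k^2}\lambda\Big).$$
Under $E^{(1)}$, the processes $N_k$ and $N_l$ are independent and Poisson with intensity $\mu_1$. Under $E^{(2)}$, the process $N_k$ is Poisson with the bounded intensity $\mu_1^2/\mu_0$.

In either case, put $R_i=\int_i^{i+1}D_kD_l/\lambda$, with $l=k$ in the second case. The variables $R_i$ with indices of the same parity are independent. By the Cauchy–Schwarz inequality,
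$$Ee^{\sum_iR_i}\le\prod_i(Ee^{2R_i})^{1/2}.$$
Let $U$ be one plus the number of events of $k$ and $l$ in $[i-1/2,i+1)$. On $[i,i+1]$, both $|D_k|$ and $|D_l|$ are at most $\min(C\beta U,\lambda_{\max})$. Thus $|R_i|\le C\min(\beta^2U^2,U)$. Poisson variables have all exponential moments, so
$$Ee^{2R_i}\le1+2ER_i+2E(R_i^2e^{2|R_i|})\le1+2ER_i+C\beta^4.$$

If $l=k$, then $ER_i\le C\beta^2$. If $l\ne k$, then $E^{(1)}Y_k=y$, and the bound on $h''$ gives $|E^{(1)}D_k|\le C\beta^2$. Independence then gives $ER_i\le C\beta^4$.

There are at least $m/2$ choices of $k$. The $\chi^2$ divergence of the average from $Q_S$ is therefore at most
$$\frac2m\exp\{C(\mathcal E+T\beta^2)\}+e^{CT\beta^4}-1\le\frac2m\exp\{C(\mathcal E+T\beta^2)\}+CT\beta^4.$$
Its square root bounds the total variation distance, uniformly in the processes in $S$. Summing over the $s$ steps proves the lemma. ∎
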